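# On the Bit Complexity of Decentralized Minimax Optimization: The Primal Variable Costs No More Than in Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many bits workers must exchange to find an $\epsilon$-stationary point of a minimax problem that is nonconvex in $x\in\mathbb R^{d_x}$ and concave in $y\in\mathbb R^{d_y}$. In known bounds, $d_x$ is multiplied by the cost of the inner maximization. We replace this product by a sum, for arbitrary nonlinear coupling and heterogeneous data. Let $T=L\Delta/\epsilon^2$ be the iteration complexity of smooth nonconvex minimization. Without strong concavity or smoothness in $y$, we show that $\tilde O((d_x+d_y^2)T)$ bits per link suffice. For stochastic strongly concave problems with condition number $\kappa$, a polynomial-time algorithm uses $\tilde O((d_x+\sqrt\kappa\,d_y)T)$ bits, and its sample complexity has leading order $\kappa^{3/2}\epsilon^{-3}$. In high dimension, the term $d_xT$ is necessary for every protocol.

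## 1. Introduction

AUC maximization, fair classification and robust learning on distributed data lead to the problem

$$\min_{x\in\mathbb R^{d_x}}F(x),\qquad F(x)=\max_{y\in Y}f(x,y),\qquad f=\frac1K\sum_{k=1}^Kf_k. \tag{1}$$

Here $Y\subseteq\mathbb R^{d_y}$ is convex, worker $k$ holds $f_k$, and the workers communicate over a graph.

Zhang et al. (2026a) solve the stochastic strongly concave case with error feedback. For a $\delta$-contractive compressor and spectral gap $1-\lambda$, they need $O(\kappa^4/(K\delta^3(1-\lambda)^4\epsilon^3))$ iterations. Sparsification shortens each message by the factor $\delta$, so their bound on total traffic gets worse under compression. It remains to determine how much compression can provably save.

Their experiments suggest where to look. In both main applications $x$ is the weight vector of a classifier, while $d_y$ is one or the number of classes. Yet $x$ and $y$ are transmitted equally often. The same is true of accelerated and cutting-plane methods, which use $\tilde O(\sqrt\kappa T)$ and $\tilde O(d_yT)$ primal messages. We ask whether the difficulty of the small maximization must be paid in the dimension of the large minimization. There are two obstacles.

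1) **Challenges in Algorithmic Design.** For fixed $x$, the gradients $\nabla_xf(x,y)$ form a $d_y$-parameter family, which a sketch with $\tilde O(d_y)$ rows preserves. But the sketched model is not concave in $y$ when the coupling is nonlinear.

2) **Challenges in Convergence Analysis.** Convexifying the model introduces vectors that the sketch does not preserve. Evaluating $f$ at reconstructed points keeps concavity, but amplifies errors, which acceleration then accumulates.

Our contributions are as follows.

- For merely concave problems, we reduce the bits per link from $\tilde O((d_x+d_y)d_yT)$ to $\tilde O((d_x+d_y^2)T)$.
- Under the loss and oracle assumptions of Zhang et al. (2026a), we give a polynomial-time algorithm with $\tilde O((d_x+\sqrt\kappa d_y)T)$ bits. Accelerated methods use $\tilde O((d_x+d_y)\sqrt\kappa T)$, even with exact gradients.
- A complementary lower bound shows that both results are optimal up to logarithms when $d_x$ is large.

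## 2. Related Works

### 2.1. Minimax Optimization Algorithms

The first-order complexity of strongly concave problems is $\tilde\Theta(\sqrt\kappa T)$ (Lin et al., 2020; Zhang et al., 2021). For concave problems, Wu et al. (2026) prove an $\epsilon^{-3}$ lower bound for zero-respecting methods. Under averaged smoothness, Zhang et al. (2026b) prove the sample lower bound $\Omega(\kappa^{3/2}L\Delta\sigma\epsilon^{-3})$.

Gladin et al. (2020) and Fomin & Gasnikov (2026) exploit a low-dimensional block, and Lezane et al. (2026) do so for affine coupling. These works count full gradients or Jacobians, so their direct distributed implementations send $d_x$ numbers per gradient.

### 2.2. Compression and Sketching

Beznosikov et al. (2022) and Sharma et al. (2022) analyze compressed saddle-point methods. Huang et al. (2022) prove lower bounds for minimization with worst-case compressors. Korhonen & Alistarh (2021) prove unconditional bit lower bounds that are logarithmic in $1/\epsilon$.

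The closest ideas come from linear models. Dual random projection (Zhang et al., 2013) and the iterative Hessian sketch (Pilanci & Wainwright, 2016) alternate between a sketched problem and a full-dimensional correction. Our first algorithm follows this pattern. Askin et al. (2025) compress Jacobians in multi-objective learning. CORE (Yue et al., 2023) uses shared Gaussian sketches and bounds communication by Hessian traces, assuming a dominating matrix or a Lipschitz Hessian. To our knowledge, none of these works gives an additive bound for general minimax problems.

## 3. Decentralized Minimax Algorithms with Sketched Communication

### 3.1. Problem Setup

The graph is connected, and the workers share random numbers. To compute an **average**, they round their vectors to a fine grid, add them exactly along a spanning tree, and send the sum back. This takes two messages per tree link. The number of rounds is at most twice the diameter, which is $O(\log K/\sqrt{1-\lambda})$.

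A **sketch** is a shared $m\times d_x$ matrix with independent $\mathcal N(0,1/m)$ entries. We write $\operatorname{avg}$ or a bar for the mean over workers.

In algorithms and upper-bound proofs, we rescale the variables and the objective so that $L=\epsilon=1$.

### 3.2. Algorithm

Both algorithms solve proximal subproblems with a center $z$. The outer loops and remaining constants appear in Appendices C and D.

**Convexified sketch.** Set $\theta=1/500$, $\gamma=\lceil\log_2(d_x+d_y+2)\rceil$, $\ell=24\gamma/\theta$, and $\Phi_k=f_k+\frac\ell2\|x-z\|^2$.

> **Algorithm 1.** Input: a point $x$ and an error level $E$. Put $R_k(y)=\nabla_x\Phi_k(x,y)$.
>
> 1. Draw a sketch $S$ with $m=O(d_y\log N)$ rows, where $N$ is defined in Section 4.1.
> 2. Worker $k$ forms $C_k=\operatorname{conv}\{(y,SR_k(y),\Phi_k(x,y)):y\in Y\}$.
> 3. Over $c=(y_k,g_k,b_k)_k\in\prod_kC_k$, minimize to accuracy $\theta E$
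> $$Q(c)=-\bar b+\frac{\|\bar g\|^2}{2\ell}+\frac\Lambda2\operatorname{avg}\|y_k-\bar y\|^2 .$$
> 4. Compute $\bar y$ and project it onto $Y$, obtaining $y^+$.
> 5. Return $x^+=x-\operatorname{avg}R_k(y^+)/\ell$.

Only Step 5 transmits a vector of length $d_x$.

**Accelerated sketch.** Now let $\Phi_k$ be a local objective plus $\|x-z\|^2$. As in dual decentralized methods (Scaman et al., 2017), we introduce consensus multipliers, but only for $y$:

$$H(x,s)=\operatorname{avg}\max_y\{\Phi_k(x,y)-\langle s_k,y\rangle\},\qquad \textstyle\sum_ks_k=0 .$$

We use the norm $\|(x,s)\|^2=\|x\|^2+\operatorname{avg}\|s_k\|^2$. If $y_k$ is the local maximizer, then

$$\nabla H(x,s)=\big(\operatorname{avg}\nabla_x\Phi_k(x,y_k),\ (\bar y-y_k)_k\big).\tag{2}$$

Take $\eta=\Theta(\kappa^{-1/2})$, $q=\Theta(\kappa^{-1/4})$, and a small tolerance $\zeta$.

> **Algorithm 2.** Start from $\omega=(x,s)=(x^0,0)$ and $v=\omega$. Repeat $O(q^{-1}\log2\kappa)$ times:
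>
> 1. Let $a=(\omega+qv)/(1+q)$. Draw a sketch $S'$ and form $\tilde a=(x+S'^\top S'(a_x-x),\,a_s)$.
> 2. Draw a sketch $S$. For $p=(u,s')$ with $\sum_ks_k'=0$, let $h(p)=H(\tilde a+(S^\top u,s'))$. Find $p$ such that
> $$\|\nabla h(p)+p/\eta\|\le\|p\|/(2\eta)+\zeta. \tag{3}$$
> 3. Set $\omega\leftarrow\tilde a+(S^\top u,s')$, and then $v\leftarrow(1-q)v+q(\omega-\nabla H(\omega))$.
>
> Return $(x,\bar y)$.

The vectors $x$ and $u$ are known to all workers, and each worker stores its own multiplier components. The momentum $v_x$ is never transmitted in full. It is the mean of private shares, which the workers update with their own terms in (2). Step 1 therefore needs only an average of sketches.

## 4. Convergence Analysis

### 4.1. Assumption

Throughout, $F(x_0)-\inf F\le\Delta$ and $T=L\Delta/\epsilon^2\ge1$.

**Assumption 4.1 (concave case).** The set $Y$ is compact, convex and known to all workers. Each $f_k(\cdot,y)$ is $L$-smooth and each $f_k(x,\cdot)$ is concave. The maps $f_k(x_0,\cdot)$ and, for every $x$, $\nabla_xf_k(x,\cdot)$ are $G$-Lipschitz. Also $\|\nabla_xf_k(x_0,y)\|\le G$ and $\operatorname{diam}Y\le G$.

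**Assumption 4.2 (stochastic strongly concave case).** We have $Y=\mathbb R^{d_y}$, each $f_k(x,\cdot)$ is $\mu$-strongly concave, and $\kappa=L/\mu$. Workers draw independent samples $\xi$. The stochastic gradients are unbiased, have variance at most $\sigma^2$, and satisfy, for $w=(x,y)$,
$$\mathbb E\|\nabla f_k(w;\xi)-\nabla f_k(w';\xi)\|^2\le L^2\|w-w'\|^2 .$$
Also $\|\nabla f_k(x_0,y_0)\|\le G$.

Let $N\ge3$ bound $d_x,d_y,K,T,G$ and, where present, $\kappa$ and $\sigma$, all in the rescaled units. The notation $\tilde O$ hides powers of $\log N$. In particular, $G$ enters only through logarithms.

In the concave case $F$ may be nonsmooth. As usual, we then measure stationarity through the Moreau envelope $M(z)=\min_x\{F(x)+L\|x-z\|^2\}$.

### 4.2. Convergence Rate

**Theorem 4.3.** *Under Assumption 4.1, suppose that worker $k$ knows $f_k$ and that local computation is unrestricted. With probability at least $1-1/N$, all workers find a common $x$ with $\|\nabla M(x)\|\le\epsilon$, using*
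$$\tilde O\big((d_x+d_y^2)\,L\Delta/\epsilon^2\big)$$
*bits per link.*

**Theorem 4.4.** *Under Assumption 4.2, an algorithm with polynomially many arithmetic operations finds a common $x$ with $\|\nabla F(x)\|\le\epsilon$, with probability at least $1-1/N$. It uses $\tilde O(\sqrt\kappa T)$ averages and*
$$\tilde O\big((d_x+\sqrt\kappa\,d_y)\,L\Delta/\epsilon^2\big)$$
*bits per link. The number of samples per worker is*
$$\tilde O\Big(\frac{\kappa^{3/2}L\Delta\sigma}{K\epsilon^3}+\operatorname{poly}(\kappa)\frac{L\Delta+\sigma^2/K}{\epsilon^2}\Big).$$

**Theorem 4.5.** *Let $T$ exceed an absolute constant, and let $d_x\ge T\log_2(2d_x)$. Split the workers into two groups, each of size at least $K/3$. Any protocol that solves either problem with probability $2/3$ must, in the worst case, exchange $\Omega(d_xT)$ bits between the groups. This holds for every $d_y$ and $\kappa$, even with unrestricted local computation.*

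*Remark 4.6.* Consider a line graph and dimensions as in Theorem 4.5. The bit complexity per link is $\tilde\Theta(d_xL\Delta/\epsilon^2)$ when $d_x\ge d_y^2$ in the concave case, and when $d_x\ge\sqrt\kappa d_y$ in the strongly concave case. The maximization then costs only logarithmic factors.

*Remark 4.7.* In Theorem 4.4, the number of averages has the order of the iteration count of uncompressed accelerated methods. Summed over workers, the leading sample term has the order of the lower bound of Zhang et al. (2026b).

*Remark 4.8.* In general, optimization over $C_k$ involves a global search in dimension $d_y$. It reduces to a convex program in $y$ when $\nabla_xf_k$ is affine in $y$, as in AUC maximization and fair classification.

### 4.3. Proof Sketch

The key to Theorem 4.3 is that concavity at nearby values of $x$ limits the nonlinearity of $\nabla_xf_k(x,\cdot)$. A convex combination can move far from the true gradient only by losing much function value. For our choice of $\ell$, this loss cancels any gain from exploiting the sketch.

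For Theorem 4.4, every primal gradient of $H$ decomposes into vectors from an $O(d_y)$-parameter family and a remainder that does not depend on $\kappa$. Sketching errors are almost orthogonal to that family. Two nested accelerated loops, each of length about $\kappa^{1/4}$, keep both kinds of error from accumulating.

## 5. Conclusions

The communication caused by the inner maximization can be confined to the dual dimension. We have not proved that the terms $d_y^2T$ and $\sqrt\kappa d_yT$ are necessary, or that Theorem 4.3 is attainable in polynomial time. Our protocols choose their own sketches and use a spanning tree, so they do not cover an externally imposed compressor or gossip rule.

## A. Terminology

We write $\Phi=\operatorname{avg}\Phi_k$ and $R=\operatorname{avg}R_k$. The letter $C$ denotes absolute constants. We translate coordinates so that $(x_0,y_0)=0$, where $y_0\in Y$.

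"With high probability" means with failure probability $N^{-C}$, for any desired $C$. There are $N^{O(1)}$ such events, so a union bound covers them all.

On these events, all transmitted numbers have size $N^{O(1)}$, and all required tolerances are at least $N^{-O(1)}$. Each number therefore takes $O(\log N)$ bits. A run that exceeds its budget is aborted.

A subset of $\mathbb R^{d_x}$ is **thin** if it is a union of at most $2K$ pieces of the following form. Each piece is the image, under an $N^{O(1)}$-Lipschitz map, of a subset of a ball of radius $N^{O(1)}$ in $\mathbb R^{2d_y+1}$.

## B. Useful Lemmas

The three lemmas below are versions of standard tools.

**Lemma B.1 (Johnson–Lindenstrauss).** *Fix a thin set $\mathcal V$, a vector $c$, and $\alpha,\zeta\ge N^{-O(1)}$ with $\alpha\le1$. Let $S$ be a sketch with $m\ge C\alpha^{-2}d_y\log N$ rows, and put $n=S^\top Sc-c$. With high probability, for all $\nu\in\mathcal V$,*
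$$\|S\|^2\le8+2d_x/m,\qquad \big|\|S\nu\|-\|\nu\|\big|\le\alpha\|\nu\|+\zeta,$$
$$\|n\|\le(3\alpha+2\sqrt{d_x/m})\|c\|,\qquad|\langle\nu,n\rangle|\le\alpha(\|\nu\|+\zeta)\|c\| .$$

*Proof.* The Gaussian norm bound gives $\|S\|\le2+\sqrt{d_x/m}$, except with probability $e^{-m/2}$. For fixed vectors $\nu,\nu'$, chi-square concentration and polarization give
$$|\langle S\nu,S\nu'\rangle-\langle\nu,\nu'\rangle|\le\alpha\|\nu\|\|\nu'\|/2,$$
except with probability $4e^{-\Omega(\alpha^2m)}$. The set $\mathcal V$ has a net of mesh $\alpha\zeta/(CN)$ and size $N^{O(d_y)}$. A union bound over this net, together with the bound on $\|S\|$, proves both claims about $\nu$.

For unit $c$, conditionally on $Sc$, we have $n=(\|Sc\|^2-1)c+\|Sc\|\chi/\sqrt m$, where $\chi$ is standard Gaussian in $c^\perp$. With high probability $\|\chi\|\le\sqrt{d_x}+\alpha\sqrt m$, which bounds $\|n\|$. ∎

**Lemma B.2 (inexact acceleration; cf. Devolder et al., 2014).** *Let $\varphi$ have a minimizer $p^*$ on a closed convex set $\mathcal Q$. Suppose that on $\mathcal Q$,*
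$$-\delta\le\varphi(p')-\varphi(p)-\langle\hat g(p),p'-p\rangle\le\tfrac\beta2\|p'-p\|^2+\delta .$$
*Then $n$ evaluations of $\hat g$ give a point $p_n$ with*
$$\varphi(p_n)-\varphi(p^*)\le2\beta\|p_0-p^*\|^2/n^2+2n\delta .$$
*All iterates have squared distance at most $\|p_0-p^*\|^2+2n^3\delta/\beta$ from $p^*$.*

*Proof.* Put $a_i=i/(2\beta)$, $A_i=\sum_{j\le i}a_j$ and $z_0=p_0$. Iterate
$$\tilde p=\frac{A_{i-1}p_{i-1}+a_iz_{i-1}}{A_i},\quad z_i=\Pi_{\mathcal Q}(z_{i-1}-a_i\hat g(\tilde p)),\quad p_i=\frac{A_{i-1}p_{i-1}+a_iz_i}{A_i}.$$
Let $l(p)=\varphi(\tilde p)+\langle\hat g(\tilde p),p-\tilde p\rangle$. Since $\beta a_i^2\le A_i$,
$$A_i\varphi(p_i)\le A_{i-1}l(p_{i-1})+a_il(z_i)+\tfrac12\|z_i-z_{i-1}\|^2+A_i\delta .$$
By the projection inequality, the two middle terms sum to at most $a_il(p^*)+\frac12\|z_{i-1}-p^*\|^2-\frac12\|z_i-p^*\|^2$. Use $l\le\varphi+\delta$ and sum over $i$. ∎

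**Lemma B.3 (median selection).** *Consider $n$ estimates of one vector. Suppose their errors are martingales started at zero, with increments that are conditionally independent across estimates. Suppose the conditional variances have deterministic bounds summing to $\tau^2$. From copies rounded to accuracy $\tau$, one can select an estimate with error at most $33\tau$, with probability at least $1-e^{-n/2}$.*

*Proof.* Write the errors as $e_j$. A step with variance bound $v$ multiplies $\mathbb E\prod_j(1+\|e_j\|^2/\tau^2)$ by at most $(1+v/\tau^2)^n$. So this expectation is at most $e^n$.

If a third of the errors exceed $10\tau$, the product is at least $101^{n/3}>e^{3n/2}$. By Markov's inequality, this has probability at most $e^{-n/2}$. Otherwise, select a rounded estimate that has a majority of the rounded estimates within $22\tau$. One exists, and it is within $22\tau$ of an estimate with error at most $11\tau$. ∎

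## C. Proof of Theorem 4.3

### C.1. The convex hull stays near the gradient family

Consider the vectors $R(y)$ and the defects
$$\nu=tR_k(y)+(1-t)R_k(y')-R_k(ty+(1-t)y'),\qquad y,y'\in Y,\ t\in[0,1].$$
They form a thin set. Apply Lemma B.1 to it with $\alpha=\theta$ and $\zeta^2=\theta E/\gamma$.

**Lemma C.1.** *For $(y,g,b)\in C_k$, the number $J=\Phi_k(x,y)-b$ is nonnegative, and*
$$\|g-SR_k(y)\|\le4\sqrt{\gamma J}+\gamma\zeta .$$

*Proof.* Take a defect $\nu$, and let
$$j=f_k(x,ty+(1-t)y')-tf_k(x,y)-(1-t)f_k(x,y')$$
be its Jensen gap. The corresponding gap at $x+e$ is nonnegative. Smoothness therefore gives $0\le j-\langle\nu,e\rangle+\|e\|^2$. Taking $e=\nu/2$ yields $\|\nu\|^2\le4j$, and hence $\|S\nu\|\le4\sqrt j+\zeta$.

By Carathéodory's theorem, applied before sketching,
$$(y,g,b)=\mathbb E\,(Z,SR_k(Z),\Phi_k(x,Z))$$
for a random point $Z\in Y$ with at most $2^\gamma$ values. Reveal the binary digits of its index one at a time. The conditional means form a martingale from $y$ to $Z$ with $\gamma$ two-point splits.

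Let $\nu_i$ and $j_i$ be the defect and Jensen gap of split $i$. Telescoping gives $g-SR_k(y)=\sum_i\mathbb E S\nu_i$ and $J=\sum_i\mathbb Ej_i$. Cauchy–Schwarz finishes the proof. ∎

### C.2. One full-length average halves the distance

Let $(x^*,y^*)$ be a saddle point of $\Phi$, with value $\Phi^*$. Put
$$x(y)=\arg\min_{x'}\Phi(x',y),\qquad D(y)=\Phi(x(y),y),\qquad\Gamma(y)=\Phi^*-D(y).$$
Strong convexity and $\Phi(x^*,y)\le\Phi^*$ imply
$$\|x(y)-x^*\|^2\le2\Gamma(y)/(\ell-1).\tag{4}$$

**Lemma C.2.** *For a suitable $\Lambda=N^{O(1)}$, if $\ell\|x-x^*\|^2\le4E$, then $\ell\|x^+-x^*\|^2\le E$.*

*Proof.* Put $\Psi(y)=\|R(y)\|^2/(2\ell)$. The function $\Phi(\cdot,y)$ is $(\ell-1)$-strongly convex and $(\ell+1)$-smooth. Together with (4), this gives
$$|\Phi(x,y)-D(y)-\Psi(y)|\le\theta\Psi(y),\qquad\Psi(y)\le5E+3\Gamma(y).\tag{5}$$

Let $G_1=N^{O(1)}$ bound the Lipschitz constants of $\Phi_k(x,\cdot)$ and $SR_k$. Set $\Lambda=G_1^2(1+1/(\theta E))$. For feasible $c$, write
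$$V=\operatorname{avg}\|y_k-\bar y\|^2,\qquad J=\operatorname{avg}(\Phi_k(x,y_k)-b_k).$$
Then $\bar b\le\Phi(x,\bar y)+G_1\sqrt V-J$. Lemmas B.1 and C.1 give
$$(1-\theta)\|R(\bar y)\|\le\|\bar g\|+e,\qquad e=4\sqrt{\gamma J}+(\gamma+1)\zeta+G_1\sqrt V .$$
By Young's inequality, $\|\bar g\|^2\ge(1-3\theta)\|R(\bar y)\|^2-e^2/\theta$. Since $2\ell\theta=48\gamma$,
$$e^2/(2\ell\theta)\le J+\theta E+G_1^2V/16 .$$
Substitute these bounds into $Q$. The two terms in $J$ cancel. Since $G_1\sqrt V\le\theta E+G_1^2V/(4\theta E)$, the penalty absorbs the terms in $V$. Using (5),
$$Q(c)\ge-\Phi(x,\bar y)+(1-3\theta)\Psi(\bar y)-2\theta E\ge-\Phi^*+(1-12\theta)\Gamma(\bar y)-22\theta E .$$

Now take $c^*=(y^*,SR_k(y^*),\Phi_k(x,y^*))_k$. Lemma B.1 and (5) give
$$Q(c^*)\le-\Phi(x,y^*)+(1+4\theta)\Psi(y^*)+\theta E\le-\Phi^*+26\theta E .$$
Thus a $\theta E$-minimizer satisfies $\Gamma(\bar y)\le49\theta E/(1-12\theta)\le E/8$. The function $\Gamma$ is $N^{O(1)}$-Lipschitz, so fine rounding gives $\Gamma(y^+)\le E/4$.

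By (4), $\|x(y^+)-x^*\|\le0.71\sqrt{E/\ell}$. Step 5 applies a $(1/\ell)$-contraction whose fixed point is $x(y^+)$. Since $\|x-x(y^+)\|\le2.71\sqrt{E/\ell}$, the claim follows, with room for rounding. ∎

### C.3. Solving the small problem

**Lemma C.3.** *Step 3 of Algorithm 1 needs $\tilde O(d_y^2)$ bits per link.*

*Proof.* We use accuracy certificates (Nemirovski et al., 2010). Define
$$\mathcal L(u;y,c)=\operatorname{avg}\big[b_k+\langle u,g_k\rangle-\tfrac\Lambda2\|y_k-y\|^2\big]+\tfrac\ell2\|u\|^2 .$$
This function is convex in $u$ and jointly concave in $(y,c)$. Also $\min_u\max_y\mathcal L=-Q(c)$.

At a common query $p_t=(u_t,y_t)$, the workers find $c_t\in\arg\max_c\mathcal L(u_t;y_t,c)$ locally. One average then gives a rounded version $\hat o_t$ of
$$o_t=\big(\bar g(c_t)+\ell u_t,\ \Lambda(y_t-\bar y(c_t))\big).$$
For every $p=(u,y)$ and every feasible $c$, convexity and concavity give
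$$\mathcal L(u_t;y,c)-\mathcal L(u;y_t,c_t)\le\langle o_t,p_t-p\rangle.\tag{6}$$

Let $\mathcal B$ be a ball containing all points $(-\bar g(c)/\ell,\bar y(c'))$. Let $G_2=N^{O(1)}$ bound its diameter and every $\|\hat o_t\|$. Choose $p_t$ as the centroid of
$$\mathcal B_t=\{p\in\mathcal B:\langle\hat o_i,p_i-p\rangle\ge0\text{ for all }i<t\}.$$
If some $\hat o_t$ is zero, that query alone gives (7) below. Otherwise, each cut keeps at most a fraction $1-1/e$ of the volume (Grünbaum, 1960).

Fix $\tau\in(0,1)$. If some $p\in\mathcal B$ has $\min_{t\le n}\langle\hat o_t,p_t-p\rangle\ge\tau G_2^2$, then $p+\tau(\mathcal B-p)\subseteq\mathcal B_{n+1}$. This is impossible once $(1-1/e)^n<\tau^{m+d_y}$. After $n=O((m+d_y)\log N)$ queries, the minimax theorem therefore gives convex weights $\pi_t$, computable by every worker, such that
$$\max_{p\in\mathcal B}\sum_t\pi_t\langle o_t,p_t-p\rangle\le\theta E.\tag{7}$$

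Put $\hat c=\sum_t\pi_tc_t$. Average (6) with these weights, taking $c$ to be a minimizer of $Q$, $y=\bar y(c)$ and $u=-\bar g(\hat c)/\ell$. This yields $Q(\hat c)-Q(c)\le\theta E$. Each query transmits $m+d_y=\tilde O(d_y)$ numbers. ∎

### C.4. Outer loop

Start from $z=x_0$. Beginning with $x=z$ and $E=N^{O(1)}$, apply Algorithm 1 $O(\log N)$ times, dividing $E$ by four each time. This produces $z^+$ with $\|z^+-x^*\|\le1/(100\ell)$. Output $z^+$ if $\ell\|z^+-z\|\le1/4$. Otherwise replace $z$ by $z^+$ and repeat.

Let $M_\ell(z)=\min_x\{F(x)+\frac\ell2\|x-z\|^2\}$. Then
$$M_\ell(z^+)\le M_\ell(z)-\tfrac\ell2\|x^*-z\|^2+\tfrac\ell2\|x^*-z^+\|^2 .$$
Each nonfinal step decreases $M_\ell$ by at least $1/(40\ell)$, so there are $O(\ell T)$ steps. The same inequality keeps all centers and proximal points within $N^{O(1)}$ of $x_0$. This justifies the magnitude bounds used above.

At termination, $\ell(z-x^*)\in\partial F(x^*)$ has norm at most $0.26$. Since $F+\|\cdot-x^*\|^2$ is 1-strongly convex, $\|\nabla M(x^*)\|\le0.52$. The proximal map defining $M$ is 2-Lipschitz, so $\nabla M$ is 6-Lipschitz. Hence $\|\nabla M(z^+)\|\le1$. Each of the $\tilde O(T)$ applications of Algorithm 1 costs $\tilde O(d_x+d_y^2)$ bits. ∎

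## D. Proof of Theorem 4.4

### D.1. The proximal subproblem

**Proposition D.1.** *Let $\Phi_k=\phi_k+\|x-z\|^2$, where $\phi_k$ is 1-smooth and $\kappa^{-1}$-strongly concave in $y$. Suppose all $\Phi_k$ have the same gradient at a known point $w^0=(x^0,y^0)$. Suppose the saddle point of $\Phi$ is within distance $r$ of $w^0$.*

*With high probability, Algorithm 2 finds the saddle point to accuracy $r/(100\sqrt\kappa)$. It uses $\tilde O(\sqrt\kappa)$ averages of total length $\tilde O(d_x+\sqrt\kappa d_y)$. Each worker evaluates $\nabla\Phi_k$ at $\operatorname{poly}(\kappa)$ points within $\operatorname{poly}(\kappa)r$ of $w^0$, and errors of size $r/\operatorname{poly}(\kappa)$ are allowed.*

*Proof.* Let $\theta_1,\theta_2$ be small constants, chosen in this order. Put $\eta=\theta_1/(16\sqrt\kappa)$. Let $\zeta$ be a sufficiently small constant times $r/\kappa^2$.

**Step 1: properties of $H$.** The function $\psi_k=\phi_k+\frac12\|x\|^2+\frac12\|y\|^2$ is convex. Substituting $y=y'-s_k$, the $k$-th term of $H$ becomes
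$$\|x-z\|^2-\tfrac12\|x\|^2+\tfrac12\|s_k\|^2+\max_{y'}\{\psi_k(x,y'-s_k)-\tfrac12\|y'\|^2\}.$$
So $H$ is 1-strongly convex. The maximizer $y_k$ is $\kappa$-Lipschitz in each of $x$ and $s_k$, so $H$ is $6\kappa$-smooth by (2).

The minimizer of $H$ is $\omega^*=(x^*,(\nabla_y\Phi_k(x^*,y^*))_k)$, where all $y_k$ equal $y^*$. Equality of the gradients at $w^0$ gives $\|\omega^*-(x^0,0)\|\le3r$.

Workers compute $y_k$ by local gradient ascent. This gives $\nabla H$ to accuracy $r/\operatorname{poly}(\kappa)$, for any desired polynomial. They use rounded values of $y_k$ in (2), which preserves $\sum_ks_k=0$ exactly.

For $x'\in\mathbb R^{d_x}$, let $\mathcal V(x')$ consist of the vectors
$$\nabla_x\Phi(x',y)\quad\text{and}\quad\nabla_x\Phi_k(x',y)-\nabla_x\Phi_k(x',y'),$$
where $y,y'$ lie within $N^Cr$ of $y^0$. This set is thin. Step 4 checks that all local maximizers lie in this ball.

By (2), every gradient $g=(g_x,g_s)=\nabla H(x,s)$ decomposes as
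$$g_x=\nu_0+\operatorname{avg}\nu_k+e,\qquad\operatorname{avg}\|\nu_k\|\le\|g_s\|,\qquad\|e\|\le3\|x-x'\|.\tag{8}$$
Here $\nu_0=\nabla_x\Phi(x',\bar y)$ and $\nu_k=\nabla_x\Phi_k(x',y_k)-\nabla_x\Phi_k(x',\bar y)$ belong to $\mathcal V(x')$.

**Step 2: attaining (3).** Give $S$ a number of rows $m=O(d_x/\sqrt\kappa+d_y\log N)$. Apply Lemma B.1 to $\mathcal V(\tilde a_x)$ with $\alpha=1/2$ and additive error $\theta_1\zeta$. We may also assume $\|S\|^2\le16\sqrt\kappa=\theta_1/\eta$.

Fix $\rho\ge\eta\zeta$. Put $\mathcal Q=\{p:\|u\|\le\rho\}$ and $B_0=3\theta_1\rho/\eta$. If $x=\tilde a_x+S^\top u$ with $\|u\|\le\rho$, then moving the base point to $\tilde a_x$ shows that
$$\|S(\nabla_x\Phi_k(x,y')-\nabla_x\Phi_k(x,y))\|\le2\|y'-y\|+B_0 .$$

Take $p,p'\in\mathcal Q$, with local maximizers $y_k,y_k'$, and write $p'-p=(\dot u,\dot s)$. We use smoothness in $x$ at $y_k'$, and then strong concavity at $y_k$. This bounds $h(p')-h(p)-\langle\nabla h(p),p'-p\rangle$ by
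$$\operatorname{avg}\Big[(2\|\dot u\|+\|\dot s_k\|)\|y_k'-y_k\|-\frac{\|y_k'-y_k\|^2}{2\kappa}\Big]+B_0\|\dot u\|+\tfrac32\|S\|^2\|\dot u\|^2 .$$
With $\beta=110\kappa/\theta_1\ge1/\eta$, Young's inequality gives
$$h(p')-h(p)-\langle\nabla h(p),p'-p\rangle\le\tfrac\beta2\|p'-p\|^2+B_0^2/\beta.\tag{9}$$
Thus $h$ is approximately $O(\kappa)$-smooth, although the direct bound on its smoothness is $O(\kappa\|S\|^2)$.

Put $h_0(p)=h(p)+\|p\|^2/(2\eta)$, and suppose its minimizer satisfies $\|p_0^*\|\le\rho/2$. We use recursive regularization (Allen-Zhu, 2018). Let $\tau_j=2^j/\eta$, and let $J$ be the first index with $\tau_J\ge\beta$.

Start from $p_0=0$. For $j=0,\dots,J$, obtain $p_{j+1}$ by applying Lemma B.2 to $h_j$ on $\mathcal Q$. Start it from $p_j$ and run $n_j=\lceil A\sqrt{\beta/\tau_j}\rceil$ steps, where $A\ge16$ is a constant. Then set
$$h_{j+1}(p)=h_j(p)+\tfrac{\tau_j}2\|p-p_{j+1}\|^2 .$$
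The function $h_j$ is $\tau_j$-strongly convex. By (9), the lemma applies with parameters $4\beta$ and $\delta=2B_0^2/\beta$, even with gradient errors of size $\theta_1\zeta/\beta$.

Let $p_j^*$ minimize $h_j$ on $\mathcal Q$. Put $b_j^2=2\tau_j(h_j(p_{j+1})-h_j(p_j^*))$ and $b_{-1}=\rho/(2\eta)$. Then
$$\|p_{j+1}-p_j^*\|\le b_j/\tau_j,\qquad\|p_j-p_j^*\|\le2b_{j-1}/\tau_j .$$
For $j\ge1$, the second inequality uses $\|p_j-p_j^*\|\le\|p_j-p_{j-1}^*\|$. Lemma B.2 gives
$$b_j\le8b_{j-1}/A+4\sqrt A\,(\tau_j/\beta)^{1/4}B_0 .$$
Summing over $j$,
$$B:=B_0+\sum_{j=0}^Jb_j\le C(1/A+\sqrt A\,\theta_1)\rho/\eta .$$
Choose $A$ and then $\theta_1$ so that $B\le\rho/(600\eta)$.

For $i\ge1$ we have $\tau_i\|p_{i+1}-p_i\|\le b_i+2b_{i-1}$. Hence $p=p_{J+1}$ satisfies
$$\|p-p_0^*\|\le4\eta B,\qquad\|\nabla h_J(p)-\nabla h_0(p)\|\le\sum_{j=1}^J\tau_{j-1}\|p-p_j\|\le3B .$$
A step of length $B/\beta$ from $p$ along $-\nabla h_J(p)$ stays in $\mathcal Q$. It can decrease $h_J$ by at most $b_J^2/(2\beta)$, so (9) implies $\|\nabla h_J(p)\|\le3B$. Therefore
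$$\|\nabla h_0(p)\|\le\rho/(100\eta),\qquad\|p-p_0^*\|\le\rho/100 .$$

If $\|p\|\ge\rho/10$ or $\rho\le2\eta\zeta$, then (3) holds. If $\|p\|\le\rho/5$, then $\|p_0^*\|\le\rho/4$, so we may halve $\rho$ and repeat. These cases overlap, so an approximate value of $\|p\|$ suffices to choose between them. Starting from $\rho=\operatorname{poly}(\kappa)r$, the search uses $\tilde O(\sqrt{\beta\eta})=\tilde O(\kappa^{1/4})$ averages of length $m+d_y$.

**Step 3: descent.** Let $\omega^+$ be the new point. Put $g=\nabla H(\omega^+)$ and $\varrho=\|p\|/\eta$. Note that $\nabla h(p)=(Sg_x,g_s)$.

Apply (8) with $x'=\tilde a_x$. The sketch bounds give
$$\tfrac12\|\nu_0\|\le\|Sg_x\|+2\|g_s\|+3\|S\|^2\|u\|+2\zeta .$$
Together with (3) and (8), this shows that for an absolute constant $C_1\ge1$,
$$\|g\|\le C_1(\varrho+\zeta),\qquad\langle g,\omega^+-\tilde a\rangle=\langle\nabla h(p),p\rangle\le-\eta\varrho^2/4+\zeta^2.\tag{10}$$

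Set $q=\sqrt\eta/(4C_1)$ and $V=H(\omega)-H(\omega^*)+\frac12\|v-\omega^*\|^2$. We follow the accelerated proximal argument of Monteiro & Svaiter (2013). Expanding the update of $v$ gives
$$\begin{aligned}\tfrac12\|v^+-\omega^*\|^2\le{}&\tfrac{1-q}2\|v-\omega^*\|^2+\tfrac q2\|\omega^+-\omega^*\|^2+\tfrac{q^2}2\|g\|^2\\&-q\langle g,(1-q)(v-\omega^+)+\omega^+-\omega^*\rangle .\end{aligned}$$
Add $q$ times the strong convexity inequality between $\omega^+$ and $\omega^*$. Add $1-q$ times the convexity inequality between $\omega^+$ and $\omega$. The result is
$$V^+\le(1-q)V+(1-q^2)\langle g,\omega^+-a\rangle+\tfrac{q^2}2\|g\|^2.\tag{11}$$

It remains to control $n=\tilde a_x-a_x$. Strong convexity gives $\|a_x-x\|^2\le4q^2V$. Apply Lemma B.1 to $S'$ and $\mathcal V(a_x)$, which is fixed before $S'$ is drawn. Take $\alpha=\theta_2\sqrt{\eta/q}$, and give $S'$
$$m'=\big\lceil\theta_2^{-2}\big(qd_x+C(q/\eta)d_y\log N\big)\big\rceil$$
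rows. Put $b=10\theta_2\sqrt{qV}+\zeta$, where the last term covers rounding. Then
$$\|n\|\le b,\qquad|\langle\nu,n\rangle|\le\sqrt\eta\,b(\|\nu\|+\zeta)\quad\text{for }\nu\in\mathcal V(a_x).$$

Apply (8) again, now with $x'=a_x$. We have $\|e\|\le3(b+\sqrt\eta\varrho)$ and $\|\nu_0\|+\operatorname{avg}\|\nu_k\|\le3\|g\|+\|e\|$. Thus
$$|\langle g_x,n\rangle|\le Cb(\sqrt\eta\varrho+b+\zeta)\le\eta\varrho^2/8+C(b^2+\zeta^2).$$
Insert this and (10) into (11). The total coefficient of $\varrho^2$ is nonpositive. For small $\theta_2$, we obtain $V^+\le(1-q/2)V+C\zeta^2$.

An error of size $\zeta$ in $g$ moves $v^+$ by $q\zeta$. By Young's inequality, the implemented step therefore satisfies
$$V^+\le(1-q/4)V+C\zeta^2.\tag{12}$$

**Step 4: accuracy and cost.** Initially $V=O(\kappa r^2)$. By (12) and the distance bound in Lemma B.2, all query points stay within $\operatorname{poly}(\kappa)r$ of $\omega^*$. This follows by induction over evaluations. Indeed, global smoothness shows that a single step from this region increases distances by at most a factor $\operatorname{poly}(\kappa)$. The new local maximizers therefore lie in the ball of radius $N^Cr$, so the estimates above apply to that step.

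After $O(q^{-1}\log2\kappa)$ iterations, (12) gives $\|\omega-\omega^*\|\le r/(400\kappa^{3/2})$. The Lipschitz bound on $y_k$ then gives the claimed accuracy of $(x,\bar y)$.

There are $\tilde O(\sqrt\kappa)$ averages, and their total length is
$$\tilde O\big(\kappa^{1/4}m'+\kappa^{1/2}(m+d_y)\big)=\tilde O(d_x+\sqrt\kappa\,d_y).\qquad∎$$

### D.2. Stochastic outer loop

Put $\|w\|_\kappa^2=\|x\|^2+\|y\|^2/\kappa$. Let $w^*(z,e)$ be the saddle point of $f+\langle e,\cdot\rangle+\|x-z\|^2$. Its saddle operator is 1-strongly monotone in this norm, so
$$\|w^*(z,e)-w^*(z',e')\|_\kappa\le2\|z-z'\|+\sqrt\kappa\|e-e'\|.\tag{13}$$

**One call.** Suppose $\|w-w^*(z,0)\|_\kappa\le r$. Suppose also that the workers share an estimate $\hat g$ of $\nabla f(w)$ with error at most $r/(100\sqrt\kappa)$. As in Shamir et al. (2014), put
$$\phi_k=f_k+\langle\hat g-\nabla f_k(w),\cdot\rangle .$$
Apply Proposition D.1 at $w^0=w$, with radius $1.01\sqrt\kappa r$. By (13), its output $w^+$ satisfies $\|w^+-w^*(z,0)\|_\kappa\le r/4$.

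Evaluating $\nabla\phi_k(w')$ requires only the difference $\nabla f_k(w')-\nabla f_k(w)$. A single sample estimates it with variance at most $\operatorname{poly}(\kappa)r^2$. By minibatching and Lemma B.3, a call uses $\tilde O(\operatorname{poly}(\kappa))$ local samples.

**The three phases.** Put $r_0=1/20$.

1. Set $z=x_0$ and $w=(x_0,y_0)$. Strong monotonicity bounds the initial error by $\sqrt\kappa G$. Make $O(\log N)$ calls to reduce it to $r_0/4$.
2. Write $w=(x,y)$. While $\|x-z\|>4r_0$, move $z$ a distance $r_0/4$ toward $x$, and make one call with $r=r_0$. By (13), this restores the error bound $r_0/4$.
3. Keep $z$ fixed. Make $O(\log2\kappa)$ calls to reduce the error to $1/(4\kappa)$, and output $x$.

Let $x^*$ be the primal part of $w^*(z,0)$. Then
$$M(z')\le M(z)+2\langle z-x^*,z'-z\rangle+\|z'-z\|^2 .$$
Each step of Phase 2 therefore decreases $M$ by at least $r_0^2$, so there are $O(T)$ steps. At termination, $\|\nabla F(x^*)\|=2\|z-x^*\|\le1/2$. Since $F$ is $2\kappa$-smooth, the output satisfies $\|\nabla F(x)\|\le1$.

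**Computing $\hat g$.** Put $\tau=r/(4000\sqrt\kappa)$. Each worker keeps $O(\log N)$ estimates built from separate samples. The workers average each estimate and apply Lemma B.3. This costs $\tilde O(d_x+d_y)$ bits per call. By Markov's inequality, the local estimates have size $N^{O(1)}$ with high probability.

In Phases 1 and 3, use fresh batches of size $O(1+\sigma^2/(K\tau^2))=O(1+\kappa^3\sigma^2/K)$ per worker.

In Phase 2, use SPIDER (Fang et al., 2018). Every $P=\max\{1,\lceil\sigma/\sqrt\kappa\rceil\}$ steps, restart from a fresh batch of size $O(1+\kappa\sigma^2/K)$. At other steps, add the gradient difference between consecutive points, estimated with $O(1+P\kappa^2/K)$ samples.

Consecutive points are within $\sqrt\kappa r_0$ unless an earlier event has failed, and we abort if they are not. So these batches keep the accumulated variance below $\tau^2$, and Lemma B.3 applies.

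The total number of samples per worker is
$$\tilde O\big(\kappa^{3/2}\sigma T/K+\operatorname{poly}(\kappa)(T+\sigma^2/K)\big).$$
There are $\tilde O(T)$ calls. Undoing the rescaling proves the theorem. ∎

## E. Proof of Theorem 4.5

We use objectives of the form $f_k(x)-\frac\mu2\|y\|^2$, so it suffices to treat minimization. For $L$-smooth $F$ we have $\|\nabla F\|\le\frac32\|\nabla M\|$, so one argument covers both stationarity criteria.

The reduction is from set disjointness. On a universe of size $n'$, it requires $\Omega(n')$ bits for bounded-error protocols with shared randomness (Razborov, 1992).

### E.1. Construction

Alice and Bob hold sets $A_j,B_j\subseteq[n]$ for $j\le T_0$. The variables are $w\in\mathbb R^n$ and, for each $j$, a pair $t_j\in\mathbb R$, $u_j\in\mathbb R^{\lceil\log_2n\rceil}$.

By a volume argument, the ball of radius 12 in $\mathbb R^D$ contains $2^D$ points at mutual distance at least 6. Choose such codewords $e(A)\in\mathbb R^n$ for $A\subseteq[n]$, and $c(i)\in\mathbb R^{\lceil\log_2n\rceil}$ for $i\in[n]$.

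Fix a smooth function $\psi$ that equals 1 on $(-\infty,1]$, equals 0 on $[2,\infty)$, and has $\psi'<0$ in between. Put $\pi(v)=v\,\psi(\|v\|/R_0)$. Its Jacobian has norm at most a constant $C_0$ that does not depend on $R_0$. Take $R_0=12C_0+14$. Then every codeword $c$ satisfies
$$\|v-D\pi(v)^\top c\|\le1\ \Longrightarrow\ \|v-c\|\le1,\tag{14}$$
because the hypothesis forces $\|v\|<R_0$.

Choose large constants $\Lambda,a,b$, in this order. Let $W(t)=\frac12\operatorname{dist}(t,[-a,b])^2$. Let $E(t)$ be smooth, positive and nondecreasing, equal to $e^t$ on $[-a-1,b+1]$, and constant on each side of $[-a-2,b+2]$. Define
$$\alpha_A(u)=\tfrac34-\sum_{i\in A}\psi(\|u-c(i)\|),\qquad P_j=\alpha_{A_j}+\alpha_{B_j},$$
$$Z_j=\sum_{i\le j}\psi(t_i-b+3)^2,\qquad p_j=\psi(1+Z_{j-1})-\psi(1+Z_j).$$
The weights $p_j$ select the first unfinished block, much like the smoothed indicator of Arjevani et al. (2023). The two functions are
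$$U_A=\tfrac\Lambda2\|w\|^2+\sum_j\Big[\tfrac12\|u_j\|^2+W(t_j)+E(t_j)\alpha_{A_j}(u_j)-\Lambda p_j\langle\pi(w),e(A_j)\rangle\Big],$$
$$U_B=\sum_j\Big[E(t_j)\alpha_{B_j}(u_j)-p_j\!\!\sum_{A:\,A\cap B_j\ne\emptyset}\!\!\psi(\|w-e(A)\|)\,\langle\pi(u_j),c(\min(A\cap B_j))\rangle\Big].$$

**Lemma E.1.** *Both functions are $O(1)$-smooth, and $U=U_A+U_B$ satisfies $U(0)-\inf U=O(T_0)$.*

*Proof.* The bumps around different codewords have disjoint supports. So the terms without $p_j$ are separable and uniformly smooth. The factors multiplying $p_j$ are bounded together with their first two derivatives. It remains to show that $\sum_j(|p_j|+|p_j'|+|p_j''|)=O(1)$ along any unit-speed line.

Only indices up to the first $j$ with $Z_j\ge1$ contribute, and on this range $Z_j\le2$. By Cauchy–Schwarz, the sequences $Z_j,Z_j',Z_j''$ have total variation $O(1)$ in $j$ on this range. The same then holds for $\psi(1+Z_j)$ and its first two derivatives along the line, which proves the claim.

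For the gap, the quadratic terms and $W$ are nonnegative and vanish at the origin. The remaining terms are bounded by a constant per block. ∎

This proof also bounds the gradient of the sum of all terms containing the $p_j$ by a constant $C_\Lambda$ that does not depend on $a$ or $b$.

**Lemma E.2.** *Suppose $A_j\cap B_j=\{i_j\}$ for all $j$. There is an absolute constant $\epsilon_0>0$ such that $\|\nabla U\|\le\epsilon_0$ implies $\|u_j-c(i_j)\|<2$ for all $j$.*

*Proof.* We have $P_j\ge1/2$ at distance at least 2 from $c(i_j)$, and $P_j=-1/2$ within distance 1. Where $|P_j|\le1/4$, the distance lies in $(1,2)$. There $\nabla P_j$ points radially outward from $c(i_j)$ and has norm bounded below by an absolute constant.

We show by induction that $t_j>b-1$. Suppose this holds for all earlier indices.

*Case $t_j\in[b-2,b-1]$.* The derivative in $t_j$ gives $e^{b-2}|P_j(u_j)|\le C_\Lambda+1$. For large $b$, this forces $|P_j(u_j)|\le1/4$. The gradient in $u_j$ then has norm at least $\Omega(e^b)-14-C_\Lambda>1$, a contradiction.

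*Case $t_j<b-2$.* Here $p_j=1$, all other weights vanish, and no weight varies with $t_j$. The gradient in $w$ is $\Lambda(w-D\pi(w)^\top e(A_j))+O(1)$. For large $\Lambda$, (14) gives $\|w-e(A_j)\|\le1$. Hence
$$\nabla_{u_j}U=u_j-D\pi(u_j)^\top c(i_j)+E(t_j)\nabla P_j(u_j),\qquad\partial_{t_j}U=E'(t_j)P_j(u_j)+W'(t_j).$$

- If $t_j<-a$, then $E(t_j)\le e^{-a}$. For large $a$, (14) gives $P_j(u_j)=-1/2$. Thus $\partial_{t_j}U\le-e^{-a-1}/2$.
- If $t_j\ge-a$, then $|P_j(u_j)|\le e^a\epsilon_0\le1/4$. Both $u_j-c(i_j)$ and $\nabla P_j(u_j)$ point outward, so $\|\nabla_{u_j}U\|\ge1$.

With $\epsilon_0=e^{-a}/8$, both alternatives are impossible. This completes the induction.

For $t_j>b-1$, the displayed formula for $\partial_{t_j}U$ holds again. If $P_j(u_j)\ge1/2$, this derivative is at least 1. Therefore $P_j(u_j)<1/2$, which proves the lemma. ∎

### E.2. Reduction

Give $U_A$ to the workers of one group and $U_B$ to those of the other. Multiply by factors of at most 3 so that the mean is $U$. Rescale so that the smoothness is at most $L$ and $\epsilon_0$ corresponds to $2\epsilon$. The gap becomes $O(T_0\epsilon^2/L)$.

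We may thus take $T_0=\lfloor cT\rfloor$ for a small constant $c$, and $n=\lfloor d_x/2\rfloor$. The hypothesis on $d_x$ ensures that all variables fit.

Take a disjointness instance on $[T_0]\times[n-1]$. Following the planting idea of Raz & Wigderson (1992), add the element $n$ to both sets in every block. Permute each block independently using shared randomness. Alice and Bob then simulate their groups. They accept if, for every $j$, the output $u_j$ is within distance 2 of the codeword of the planted element.

If the original sets are disjoint, Lemma E.2 gives acceptance probability at least $2/3$. Otherwise, some permuted block has at least two common elements. Given the permuted sets, the planted element is uniform among them and independent of the simulated run. The acceptance probability is then at most $1/2$.

A constant number of repetitions therefore decides disjointness. Hence the two groups must exchange $\Omega(nT_0)=\Omega(d_xT)$ bits. ∎
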